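\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\x}{\bm{x}}
\newcommand{\X}{\bm{X}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bc}{\bm{c}}
\newcommand{\p}{\bm{p}}
\newcommand{\e}{\bm{e}}
\newcommand{\f}{\bm{f}}
\newcommand{\g}{\bm{g}}
\newcommand{\lam}{\bm{\lambda}}
\newcommand{\bR}{\bm{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}

\title{Minimax Control of Multiclass Fluid Queueing Networks:\\ When Are Decision Trees Optimal?}
\author{Claude}
\date{Autonomous unpublished manuscript}

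\begin{document}
\maketitle

\begin{abstract}
When the rates of a multiclass fluid queueing network (MFQNET) are known, a finite decision tree with hyperplane splits is an optimal feedback policy. We ask whether this remains true when an adversary varies the arrival rates within a polytope. We prove that it remains true for every network if and only if the polytope has a componentwise greatest element. For every other polytope, we construct a network whose optimal switching surface contains a cone over an arc of a logarithmic spiral. No finite tree is optimal for this network, even with polynomial splits. Under the standard budget uncertainty set, five classes suffice, and the optimal cost is a transcendental number at every rational state of an open set. Trees still approximate well: depth $O(\log(1/\epsilon))$ achieves a worst-case cost within a factor $1+\epsilon$ of optimal in any fixed network, and this order is necessary.
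\end{abstract}

\section{Introduction}

Multiclass fluid queueing networks (MFQNETs) are deterministic models of scheduling in manufacturing, service and communication systems. Under linear holding costs, their control has a polyhedral theory. \citet{abr} solve several small networks and find linear switching curves. Optimal controls can be taken piecewise constant in time \citep{pullan}, and a simplex method computes them \citep{weiss}. \citet{bk} show that an optimal feedback policy is piecewise constant in the state, with pieces bounded by hyperplanes through the origin. A decision tree with hyperplane splits can therefore represent it exactly, and they learn such trees from solved instances.

In practice the rates are uncertain. \citet{bnp} let them vary over time within budget uncertainty sets and derive a static robust counterpart, in which the whole control trajectory is chosen at time zero. \citet{ship} and \citet{sbb} develop this approach further. \citet{bk} extend their theorem to the static counterpart. That problem does not depend on the uncertainty in the arrival rates, so they set these rates to their nominal values. A tree, however, observes the queues and reacts to the fluid that has actually arrived. Its natural benchmark is the best worst-case cost among all policies that can react. \citet{bss} show that reacting can reduce this cost strictly. They optimize over affine rules with finitely many observation times and do not determine the fully adaptive optimum.

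Fully adaptive control is a differential game, and several queueing games have been solved under other criteria. \citet{bdk} and \citet{day} use criteria of $H^\infty$ type. \citet{ad} develop the viscosity theory for such constrained games, and \citet{dupuis} gives an explicit formula for the minimax draining time. For polyhedral costs and uncertainty sets in discrete time over a finite horizon, \citet{bbm} prove that minimax feedback is piecewise affine on polyhedra. Thus the polyhedral structure survives continuous time without an adversary, and it survives an adversary in discrete time.

In this paper we determine when it survives both. Our contributions are the following.
\begin{enumerate}
\item We solve a three-class minimax problem in closed form on an open cone of states. Its switching surface is a cone over an arc of a logarithmic spiral, and its optimal cost is transcendental at all rational states of an open set (Theorem \ref{th:spiral} and Corollary \ref{co:trans}).
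\item We characterize the arrival polytopes for which every network has a minimax optimal tree. They are those with a greatest element, for which the game reduces to a deterministic problem. Every other polytope defeats all finite trees on some network, even trees with polynomial splits (Theorem \ref{th:main}).
\item We show that the tree that ignores arrival uncertainty has finite worst-case cost whenever the worst-case load is below one, and we bound its loss explicitly (Corollary \ref{co:budget}).
\item We construct $(1+\epsilon)$-optimal trees of depth $2n\log_2(1/\epsilon)+O(1)$ for any network with $n$ classes, and prove that depth of order $\log(1/\epsilon)$ is necessary (Theorems \ref{th:upper} and \ref{th:lower}).
\end{enumerate}

The spiral is an equivocal surface in the sense of \citet{isaacs}, and we find it by the classical method of singular characteristics \citep{melikyan}. To our knowledge, its occurrence in fluid networks and the resulting characterization are new. We verify optimality directly. Our results do not contradict those of \citet{bk}, which concern the static counterpart.

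Section \ref{sec:back} defines the game and the cost of a tree. Section \ref{sec:main} proves the characterization and gives an example. Section \ref{sec:approx} treats approximation, and Section \ref{sec:conc} concludes.

\paragraph{Notational conventions} Vectors and matrices are boldface. We write $\e$ for the all-ones vector, $\e_i$ for a unit vector and $|\cdot|$ for the Euclidean norm. Inequalities, maxima and positive parts of vectors are componentwise. The letter $C$ denotes a positive constant that depends only on the network and its uncertainty set, and may change from line to line. Statements about rates and time derivatives hold for almost every time.

\section{Background}
\label{sec:back}

This section defines the minimax problem, records its elementary properties and explains how a tree is run in closed loop.

\subsection{Minimax Control of MFQNETs}

There are $n$ classes. Class $i$ is processed at server $s(i)$, has service rate $\mu_i$ and has holding cost $c_i>0$. Processed fluid either leaves or joins a fixed next class, and all fluid eventually leaves. The routing matrix $\bR$ has unit diagonal, entry $-1$ in position $(i,j)$ if class $j$ feeds class $i$, and zeros elsewhere. Thus $\bR^{-1}\ge\bm0$. If $\bv(t)$ is the vector of processing rates, the state satisfies
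\begin{equation}\label{eq:dyn}
\dot\x(t)=\lam(t)-\bR\bv(t),\qquad \bv(t)\in\U,\qquad \x(t)\ge\bm0,
\end{equation}
where $\U=\{\bv\ge\bm0:\sum_{i:s(i)=j}v_i/\mu_i\le1\text{ for all }j\}$. If the service times are uncertain as in \citet{bnp}, these constraints are imposed for all service times in their budget set. In either case $\U$ is a polytope, and lowering a coordinate towards zero preserves membership. Our positive results cover both cases, and our counterexamples have known service rates.

An \emph{arrival path} is a measurable function $\lam(\cdot)$ with values in a polytope $\Lambda\subset\R^n_+$. When only $k$ \emph{entry classes} receive external arrivals, we also regard $\Lambda$ as a subset of $\R^k_+$. We always assume that the worst-case load is below one, that is, $\bR^{-1}\Lambda\subset\rho\,\U$ for some $\rho<1$. The set used by \citet{bnp} and \citet{bk} is
\begin{equation}\label{eq:budget}
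\Lambda=\Big\{\lam:\ \lambda_i=\bar\lambda_i+\xi_i\tilde\lambda_i,\ \ 0\le\xi_i\le1,\ \ \sum_{i:s(i)=j}\xi_i\le\Delta_j\text{ for all }j\Big\}.
\end{equation}

A \emph{strategy} from $\x$ assigns to each arrival path a measurable control that satisfies \eqref{eq:dyn} with $\x(0)=\x$. It must be nonanticipative: paths that agree up to a time receive controls that agree up to that time \citep{ek}. Its \emph{worst-case cost} is the supremum of $\int_0^\infty\bc^\top\x(t)\,dt$ over arrival paths. The \emph{minimax value} $W(\x)$ is the infimum of the worst-case cost over strategies. We write $V_{\lam}$ for the value when $\Lambda=\{\lam\}$, so that $W\ge V_{\lam}$ for every $\lam\in\Lambda$.

\subsection{Properties of the Minimax Problem}

We often specify a control by \emph{offering} rates $\bv(t)$, with the understanding that capacity which an empty class cannot use is lost. Both lemmas in this subsection are standard in kind.

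\begin{lemma}\label{le:offer}
Given an initial state, an arrival path and offered rates $\bv(\cdot)$, there is a unique feasible control $\hat\bv\le\bv$ such that $\hat v_i=v_i$ whenever $x_i>0$. It is nonanticipative, and its trajectory $\x(\cdot)$ has the following properties.
\begin{enumerate}
\item[\bf(a)] If $\bv$ is itself feasible for a larger initial state and a larger arrival path, with trajectory $\tilde\x$, then $\x(t)\le\tilde\x(t)$.
\item[\bf(b)] Replacing $\lam$ by $\tilde\lam$ changes $\x(t)$ by at most $C\int_0^t|\lam-\tilde\lam|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply the one-dimensional reflection map to each class in turn, from upstream to downstream. This map is nonanticipative and Lipschitz in the supremum norm, which gives the first claims and (b). In (a), the inflow to each class is at most its inflow along $\tilde\x$. Whenever $x_i>\tilde x_i$ we have $\hat v_i=v_i$, and hence $\dot x_i\le\dot{\tilde x}_i$.
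\end{proof}

Set $W=+\infty$ outside $\R^n_+$, and define $h(\p)=\max_{\bv\in\U}\p^\top\bR\bv-\max_{\lam\in\Lambda}\p^\top\lam$.

\begin{lemma}\label{le:value}
\leavevmode
\begin{enumerate}
\item[\bf(a)] On $\R^n_+$, $W$ is convex, nondecreasing, lower semicontinuous and homogeneous of degree two, and $|\x|^2/C\le W(\x)\le C|\x|^2$.
\item[\bf(b)] For any strategy, any of its trajectories and any $t$, the worst-case cost of the strategy is at least $\int_0^t\bc^\top\x+W(\x(t))$.
\item[\bf(c)] If $\p\in\partial W(\x)$, then $\bc^\top\x\le h(\p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Averaging strategies gives convexity, Lemma \ref{le:offer}(a) gives monotonicity, and rescaling time and fluid gives homogeneity. States close to $\x$ dominate $(1-\epsilon)\x$, which gives lower semicontinuity. The lower bound holds because velocities are bounded. Since $\rho<1$, the rates $\bR^{-1}(\lam(t)+\x/(C|\x|))$ lie in $\U$. They drain $\x$ along a segment, after which $\bR^{-1}\lam(t)$ keeps the network empty. This gives the upper bound.

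Part (b) holds because the continuation of a strategy after time $t$ is a strategy from $\x(t)$. For (c), apply (b) with a constant path $\lam\in\Lambda$ and use the subgradient inequality. This gives
\[
W(\x)\ge W(\x)+t\big(\bc^\top\x+\p^\top\lam-\max_{\bv\in\U}\p^\top\bR\bv\big)-Ct^2 .
\]
Divide by $t$, let $t\to0$ and maximize over $\lam$.
\end{proof}

\subsection{Decision Trees as Feedback Policies}

A \emph{tree} is a finite binary tree whose splits are polynomial inequalities in $\x$ and whose leaves carry labels in $\U$. It defines a map $\pi:\R^n_+\to\U$. It is a \emph{hyperplane tree} if all splits are affine.

\begin{lemma}[\citealp{bk}]\label{le:bk}
If $\lam$ has load below one, there is a hyperplane tree $\pi_{\lam}$ such that, from every state, some optimal solution for $V_{\lam}$ satisfies $\bv(t)=\pi_{\lam}(\x(t))$.
\end{lemma}

\begin{proof}
This is Theorem 1 with Corollaries 1 and 2 of \citet{bk}.
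\end{proof}

A discontinuous feedback needs a convention at its discontinuities. We use the one most favorable to the tree. Call $\x$ \emph{regular} if $\x>\bm0$ and $\pi$ is constant near $\x$. A strategy \emph{follows} $\pi$ if $\bv(t)=\pi(\x(t))$ whenever $\x(t)$ is regular. Let $J_\pi(\x)$ be the infimum of the worst-case cost over such strategies, so that $J_\pi\ge W$. The tree is \emph{minimax optimal} if $J_\pi=W$.

Our lower bounds on $J_\pi$ therefore hold however ties, sliding motions and empty classes are handled. Our upper bounds come from explicit implementations that review the state every $\delta$ time units, through the next lemma.

\begin{lemma}\label{le:limit}
Suppose that for each small $\delta>0$ a nonanticipative rule produces controls $\bv^\delta(t)\in\U$ and trajectories $\x^\delta$ from $\x$ such that, for every arrival path,
\begin{enumerate}
\item[\bf(a)] $\x^\delta(t)\ge-C\delta\e$;
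\item[\bf(b)] whenever $\x^\delta(t)>\bm0$, $\bv^\delta(t)$ is the value of $\pi$ at a point within $C\delta$ of $\x^\delta(t)$;
\item[\bf(c)] $\limsup_{\delta\to0}\int_0^T\bc^\top\x^\delta\le K$ for every $T$.
\end{enumerate}
Then $J_\pi(\x)\le K$.
\end{lemma}

\begin{proof}
The $\U$-valued controls form a weak-$*$ compact subset of $L^\infty$. By Tychonoff's theorem, along a subnet of $\delta\to0$ the controls converge for all arrival paths simultaneously. The limit is nonanticipative, and the trajectories converge locally uniformly. By (a) the limit is a strategy, by (b) it follows $\pi$, and by (c) its worst-case cost is at most $K$.
\end{proof}

\section{Decision Trees for the Minimax Control of MFQNETs}
\label{sec:main}

We first solve a game with three classes. We then embed it in a network fed by an arbitrary polytope without a greatest element, which yields the characterization. We finish with an example under the budget set \eqref{eq:budget}.

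\subsection{A Spiral Switching Surface}
\label{sec:core}

Fix $a\in(0,\frac12]$ and $b_1,b_3\ge0$, and let $\gamma=1/(1-a)$, so that $\gamma-1=a\gamma$. The \emph{core network} has three classes, each with its own server. Class 1 feeds Class 2, and Classes 2 and 3 exit. Its data are
\begin{gather*}
\bm\mu=(1+b_1,\,2+b_1,\,1+b_3),\qquad \bc=(1,\gamma,1),\\
\Lambda=\{(b_1+a\xi,\ 0,\ b_3+a(1-\xi)):0\le\xi\le1\}.
\end{gather*}
We write $\lam^A$ for the vertex $\xi=1$ and $\lam^B$ for the vertex $\xi=0$. Let $r=\mu_1-v_1\in[0,\mu_1]$ be the rate that Server 1 withholds. With $\f=(-1,-1,a-1)$ and $\g=(1,-1,0)$, the dynamics are
\begin{equation}\label{eq:core}
\dot\x=\f+r\g+a\xi(\e_1-\e_3)+(\mu_2-v_2)\e_2+(\mu_3-v_3)\e_3 .
\end{equation}

Class 2 is more expensive than Class 1, so withholding can pay. At the states we study, it pays under $\lam^B$ but not under $\lam^A$. If the controller withholds too much, the adversary profits by switching to $\lam^A$. The controller therefore withholds just enough to keep the adversary indifferent, and the resulting motion traces the spiral.

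Define $Q=\max(Q_A,Q_B)$, where
\[
Q_A=\tfrac12(\gamma x_1^2+\gamma x_2^2+x_3^2),\qquad Q_B=\tfrac12(x_1^2+\gamma x_2^2+\gamma x_3^2).
\]
Note that $Q=Q_A$ exactly when $x_1\ge x_3$. We use the linear forms
\[
y=\gamma(x_1-x_2),\qquad z=a(\gamma x_1-x_3),\qquad \ell=\gamma x_2-x_1,\qquad L=2\gamma x_3-x_1-x_2 .
\]
When $v_2=\mu_2$ and $v_3=\mu_3$, substitution in \eqref{eq:core} gives
\begin{equation}\label{eq:Q}
\bc^\top\x+\tfrac{d}{dt}Q_A=ry-(1-\xi)z,\qquad
\bc^\top\x+\tfrac{d}{dt}Q_B=-r\ell-a\xi(\gamma x_3-x_1).
\end{equation}

\begin{lemma}\label{le:Q}
Offering the rates $\bm\mu$ at all times has worst-case cost at most $Q(\x)$. Moreover, $W(\x)\ge Q_A(\x)$ if $x_1\ge x_2$, and $W(\x)\ge Q_B(\x)$ if $\ell(\x)\le0$.
\end{lemma}

\begin{proof}
When $\bm\mu$ is offered, $\dot x_i\le[\f+a\xi(\e_1-\e_3)]_i$ whenever $x_i>0$. The $i$th partial derivatives of $Q_A$ and $Q_B$ are nonnegative and vanish at $x_i=0$. Hence \eqref{eq:Q} holds with $r=0$ and with ``$\le$'' in place of equality. Its first right-hand side is then nonpositive where $x_1\ge x_3$, and its second where $x_3\ge x_1$. Thus $\frac d{dt}Q\le-\bc^\top\x$, which proves the first claim.

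For the lower bounds, fix the constant path $\lam^*$, with $*\in\{A,B\}$. Let $-\bm d$ be the velocity under $\bv=\bm\mu$, so that $Q_*(\x)=\sum_ic_ix_i^2/(2d_i)$. Put $p_i(t)=c_i(x_i/d_i-t)^+$, where $\x$ is the initial state. In both cases the hypothesis says that $p_1(0)\ge p_2(0)$. Since $c_1<c_2$, we have $p_1(t)\ge p_2(t)$ for all $t$. By \eqref{eq:core}, every feasible trajectory therefore satisfies $\p^\top\dot\x\ge-\p^\top\bm d$, and
\[
\int_0^\infty\bc^\top\x(t)\,dt\ge-\int_0^\infty\dot\p^\top\x(t)\,dt
\ge\p(0)^\top\x-\int_0^\infty\p^\top\bm d\,dt=2Q_*(\x)-Q_*(\x).\qedhere
\]
\end{proof}

We work near $\x^\circ=(\gamma,1,\gamma)$, where $\ell=0$, $Q_A=Q_B$, $y>0$ and $z/y=a$. By \eqref{eq:Q}, withholding at rate $r=z/y$ under $\lam^B$ makes $Q_A$ fall at exactly the rate $\bc^\top\x$. After a change of time, this motion is the linear equation
\begin{equation}\label{eq:ode}
\bm\chi'(s)=y(\bm\chi(s))\,\f+z(\bm\chi(s))\,\g,\qquad\bm\chi(0)=\x^\circ .
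\end{equation}
For a small $s_0>0$, let $S=\{t\bm\chi(s):t>0,\ |s|<s_0\}$. Define a complex number and a complex linear form by
\[
\kappa=\frac a2\Big(\gamma+\mathrm i\sqrt{7\gamma^2+8\gamma}\Big),\qquad\zeta=2\gamma z-\bar\kappa y .
\]

\begin{lemma}\label{le:S}
\leavevmode
\begin{enumerate}
\item[\bf(a)] $(\operatorname{Re}\zeta,\operatorname{Im}\zeta,L)$ are linear coordinates on $\R^3$, in which $\bm\chi$ is a logarithmic spiral:
\[
L(\bm\chi(s))=L(\x^\circ)>0,\qquad\zeta(\bm\chi(s))=\exp(\kappa s)\,\zeta(\x^\circ)\ne0 .
\]
\item[\bf(b)] $S$ is an analytic surface, and its tangent plane at $\x^\circ$ is $\{x_1=x_3\}$.
\item[\bf(c)] No nonzero polynomial vanishes on a nonempty relatively open subset of $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $L(\f)=L(\g)=0$ and $L(\x^\circ)=(2\gamma+1)(\gamma-1)$. Also
\[
\begin{pmatrix}y(\f)&y(\g)\\z(\f)&z(\g)\end{pmatrix}=\begin{pmatrix}0&2\gamma\\-a^2(\gamma+1)&a\gamma\end{pmatrix}.
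\]
This matrix is invertible, so $y,z,L$ are independent. Its eigenvalues are $\kappa$ and $\bar\kappa$. Along \eqref{eq:ode} we get $y'=2\gamma z$ and $y''=(\kappa+\bar\kappa)y'-\kappa\bar\kappa y$. Thus $\zeta=y'-\bar\kappa y$ satisfies $\zeta'=\kappa\zeta$. Since $\operatorname{Im}\zeta$ is a nonzero multiple of $y$, (a) follows.

The tangent plane at $\x^\circ$ is spanned by the independent vectors $\x^\circ$ and $\f+a\g=(a-1,-1-a,a-1)$. This gives (b).

A polynomial that vanishes on an open piece of $S$ vanishes at $t\bm\chi(s)$ for all real $t$ and $s$, by analyticity. In each plane where $L$ is a positive constant, the full spiral meets every line through its center infinitely often. The polynomial therefore vanishes on the half-space $L>0$, which gives (c).
\end{proof}

Let $\f^\circ=\f+\mu_1\g$ be the velocity under $\lam^B$ when only Server 1 idles. We have $(\e_1-\e_3)^\top\f^\circ=\mu_1-a>0$ and $\ell(\f^\circ)<0$. Hence near $\x^\circ$ there are analytic functions $\tau_S$ and $\tau_0$, vanishing at $\x^\circ$, defined by
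\[
\x+\tau_S(\x)\f^\circ\in S,\qquad\ell(\x+\tau_0(\x)\f^\circ)=0 .
\]
The function $\tau_0$ is a positive multiple of $\ell$, and $\nabla\tau_S(\x^\circ)$ is a positive multiple of $\e_3-\e_1$. The costs of idling until these two times are
\begin{align*}
F_S(\x)&=\int_0^{\tau_S(\x)}\bc^\top(\x+t\f^\circ)\,dt+Q_A(\x+\tau_S(\x)\f^\circ),\\
F_0(\x)&=\int_0^{\tau_0(\x)}\bc^\top(\x+t\f^\circ)\,dt+Q_B(\x+\tau_0(\x)\f^\circ).
\end{align*}

\begin{lemma}\label{le:F}
Let $j\in\{S,0\}$. Near $\x^\circ$ we have $\partial_3F_j>\partial_1F_j$ and, when $v_2=\mu_2$ and $v_3=\mu_3$,
\begin{equation}\label{eq:F}
\bc^\top\x+\tfrac d{dt}F_j=(\gamma-1)(\mu_1-r)\tau_j-a\xi(\partial_3F_j-\partial_1F_j).
\end{equation}
\end{lemma}

\begin{proof}
By construction, $\nabla F_j^\top\f^\circ=-\bc^\top\x$. We first show that $\nabla F_j^\top\g=0$ where $\tau_j=0$.

The function $F_0-Q_B$ vanishes on $\{\ell=0\}$. By \eqref{eq:Q}, so does its derivative in the transversal direction $\f^\circ$. Thus $\nabla F_0=\nabla Q_B$ on this plane, where $\nabla Q_B^\top\g=-\ell=0$.

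On $S$ we have $F_S=Q_A$, and $\f+(z/y)\g$ is tangent to $S$. By \eqref{eq:Q}, $\nabla F_S^\top(\f+(z/y)\g)=-\bc^\top\x$ there. Subtracting this from $\nabla F_S^\top\f^\circ=-\bc^\top\x$ gives $(\mu_1-z/y)\nabla F_S^\top\g=0$. The first factor is positive near $\x^\circ$.

The derivative of $\nabla F_j^\top\g$ in the direction $\f^\circ$ is $-\bc^\top\g=\gamma-1$. Hence $\nabla F_j^\top\g=-(\gamma-1)\tau_j$. Writing $\dot\x=\f^\circ-(\mu_1-r)\g+a\xi(\e_1-\e_3)$ gives \eqref{eq:F}.

Finally, $F_j=Q_B$ on the ray through $\x^\circ$. So $\nabla F_j(\x^\circ)$ and $\nabla Q_B(\x^\circ)$ have the same inner products with the basis $\x^\circ,\f^\circ,\g$. Therefore $\nabla F_j(\x^\circ)=(\gamma,\gamma,\gamma^2)$, and the strict inequality follows by continuity.
\end{proof}

We can now solve the game near $\x^\circ$, and hence, by homogeneity, on an open cone.

\begin{theorem}\label{th:spiral}
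In a neighborhood of $\x^\circ$, the minimax value of the core network is
\begin{equation}\label{eq:W}
W=\begin{cases}
Q&\text{if }\ell\le0,\\
Q_A&\text{if }\ell\ge0\text{ and }\tau_S\le0,\\
F_S&\text{if }0\le\tau_S\le\tau_0,\\
F_0&\text{if }0\le\tau_0\le\tau_S .
\end{cases}
\end{equation}
It is attained by a strategy that always offers full rate at Servers 2 and 3. Until $\ell\le0$, Server 1 idles when $\tau_S>0$ and works at full rate when $\tau_S<0$. From then on it offers full rate.
\end{theorem}

\begin{proof}
Let $\hat W$ be the right-hand side of \eqref{eq:W}. The surface $S$ and the plane $\{\ell=0\}$ are transversal at $\x^\circ$, so near $\x^\circ$ they meet exactly in the ray through $\x^\circ$. On this plane, $\tau_S$ therefore has the sign of $x_3-x_1$. This shows that the formulas agree where $\ell=0$. They agree where $\tau_S=0$ because $F_S=Q_A$ on $S$, and where $\tau_S=\tau_0$ because $Q_A=Q_B$ on the ray. Thus $\hat W$ is a continuous selection of finitely many smooth functions. Along any trajectory it is Lipschitz, and at almost every time its derivative is that of an applicable formula.

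Choose a ball $O$ about $\x^\circ$ on which the above and Lemma \ref{le:F} hold, and on which $\x>\bm0$, $x_1>x_2$ and $z>0$. If $v_2=\mu_2$ and $v_3=\mu_3$, then
\[
\dot\ell=-(\gamma-1)-(\gamma+1)r-a\xi\le-(\gamma-1).
\]
Hence, from initial states close enough to $\x^\circ$, every such trajectory reaches $\{\ell\le0\}$ within an arbitrarily short time and without leaving $O$.

\emph{Lower bound.} In the first two cases of \eqref{eq:W}, Lemma \ref{le:Q} gives $W\ge\hat W$ throughout $O$. Suppose that $\tau_S>0$ and $\tau_0>0$ initially, and take any strategy. Keeping $v_1$ and offering full rate at Servers 2 and 3 can only lower the state, so we may assume that the strategy does so. Let the adversary play $\lam^B$ until the first time $t$ at which $\min(\tau_S,\tau_0)=0$. By \eqref{eq:F} with $\xi=0$,
\[
\int_0^t\bc^\top\x+\hat W(\x(t))\ge\hat W(\x(0)).
\]
The state $\x(t)$ falls under one of the first two cases. Lemma \ref{le:value}(b) now gives $W\ge\hat W$.

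\emph{Upper bound.} We first show that the stated strategy exists. Define $\psi$ near $\x^\circ$ by $\x+\psi(\x)\g\in S$. Since $\g$ and $\f^\circ$ cross $S$ in the same direction, $\psi$ and $\tau_S$ have the same sign. Let $\x^{\rm full}(t)$ be the trajectory under $\bv=\bm\mu$, and let $q(t)=\int_0^tr$. Then $\x(t)=\x^{\rm full}(t)+q(t)\g$ and $\psi(\x(t))=\psi(\x^{\rm full}(t))-q(t)$. The rule for Server 1 becomes
\[
\dot q\in\mu_1H\big(\psi(\x^{\rm full}(t))-q\big),\qquad q(0)=0,
\]
where $H(u)$ is $\{0\}$, $[0,1]$ or $\{1\}$ according as $u<0$, $u=0$ or $u>0$. The right-hand side is bounded and upper semicontinuous with compact convex values, so a solution exists \citep{filippov}. Since $H$ is monotone, the distance between two solutions cannot increase. The solution is therefore unique and nonanticipative.

It remains to check that $\bc^\top\x+\frac d{dt}\hat W\le0$ while $\ell>0$, for every $\xi$. If $\tau_S<0$, then $r=0$ and \eqref{eq:Q} applies. If $\tau_S>0$, then $r=\mu_1$ and \eqref{eq:F} applies. If $\tau_S=0$, then $\hat W=F_S$ and \eqref{eq:F} applies with any $r$. Once $\ell\le0$, the remaining cost is at most $Q=\hat W$ by Lemma \ref{le:Q}.
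\end{proof}

The spiral also shows in the optimal cost. We use the Gelfond--Schneider theorem in the following form \citep{baker}: if $u\ne0$, $\exp(u)$ is algebraic, and $\beta$ is algebraic but not rational, then $\exp(\beta u)$ is transcendental.

\begin{corollary}\label{co:trans}
Let $a,b_1,b_3$ be rational. Then $W(\x)$ is transcendental at every state with algebraic coordinates in the nonempty open set $\{0<\tau_S<\tau_0\}$ near $\x^\circ$.
\end{corollary}

\begin{proof}
The function $t\mapsto\int_0^t\bc^\top(\x+u\f^\circ)\,du+Q_A(\x+t\f^\circ)$ is a polynomial with algebraic coefficients. It is not constant, since its derivative at zero is $\mu_1y-z>0$. Its value at $\tau_S(\x)$ is $W(\x)$.

Suppose that $W(\x)$ is algebraic. Then so are $\tau_S(\x)$ and the point $\x'=\x+\tau_S(\x)\f^\circ$. This point is a multiple of some $\bm\chi(s)$, and $s\ne0$ because $\ell(\x')>0$. By Lemma \ref{le:S},
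\[
\exp(\kappa s)=\frac{\zeta(\x')L(\x^\circ)}{\zeta(\x^\circ)L(\x')}
\]
is algebraic, and so is its conjugate $\exp(\bar\kappa s)$. But $\bar\kappa/\kappa$ is algebraic and not real, which contradicts the Gelfond--Schneider theorem.
\end{proof}

A finite linear, quadratic or semidefinite program with rational data has an algebraic optimal value whenever that value is finite. Hence no such program, of any size, is an exact counterpart of the adaptive problem at these states.

\subsection{Characterization of the Uncertainty Sets}

We begin with the positive direction. It uses the fluid value function as a Lyapunov function, in the spirit of \citet{meyn}.

\begin{proposition}\label{pr:margin}
Let $\lam^0\in\Lambda$ and $\theta\in(0,1)$ satisfy $\lam^0+(\lam-\lam^0)^+/\theta\in\bR\,\U$ for all $\lam\in\Lambda$. Then $J_{\pi_{\lam^0}}\le V_{\lam^0}/(1-\theta)$.
\end{proposition}

\begin{proof}
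Write $V=V_{\lam^0}$. At each review time $t\in\{0,\delta,2\delta,\dots\}$, start the optimal trajectory $\bar\x$ of Lemma \ref{le:bk} from the observed state, and offer its rates until $t+\delta$. Let $\bm d$ be the average of $(\lam-\lam^0)^+$ over this period. The offered rates are feasible for the arrival path $\max(\lam,\lam^0)$. Hence Lemma \ref{le:offer}(a) gives $\x(t+\delta)\le\bar\x(t+\delta)+\delta\bm d$.

By convexity, $\lam^0+\bm d/\theta\in\bR\,\U$. Under $\lam^0$ the velocity $-\bm d/\theta$ is therefore available, and it removes the excess $\delta\bm d$ in time $\theta\delta$. Since $V$ is nondecreasing and $\bar\x$ is optimal,
\begin{align*}
V(\x(t+\delta))&\le V(\bar\x(t+\delta))+\theta\delta\,\bc^\top(\bar\x(t+\delta)+\delta\bm d)\\
&\le V(\x(t))-(1-\theta)\int_t^{t+\delta}\bc^\top\x+C\delta^2 .
\end{align*}
The second line uses that all states involved are within $C\delta$ of $\x(t)$. Sum over the periods and apply Lemma \ref{le:limit}.
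\end{proof}

For the negative direction, we must make the adversary use only one edge of $\Lambda$. We do so by sending all fluid through a final server with a large backlog. Let $W_{\rm core}$ denote the value of the core network.

\begin{lemma}\label{le:embed}
Let $\Lambda\subset\R^k_+$ be a polytope without a greatest element, and fix any assignment of the $k$ entry classes to servers. There are a network with $n=2k+3$ classes and worst-case load below one, a core network, an edge $E$ of $\Lambda$, a linear surjection $\X:\R^n\to\R^3$ and a linear form $w$ with positive coefficients such that the following hold.
\begin{enumerate}
\item[\bf(a)] The holding cost is $w+X_1+\gamma X_2+X_3$.
\item[\bf(b)] For arrivals in $E$, we have $\dot w\ge-\frac12$, and $\X$ obeys \eqref{eq:core}. Here $\xi\in[0,1]$ parametrizes $E$, and $v_1,v_2,v_3$ are the rates of three classes with their own servers.
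\item[\bf(c)] $W=w^2+W_{\rm core}(\X)$ near some state $\x^*>\bm0$ with $\X(\x^*)=\x^\circ$.
\end{enumerate}
\end{lemma}

\begin{proof}
A vertex that maximizes $\bm\nu^\top\lam$ for every $\bm\nu>\bm0$ would be a greatest element. So the normal cones of at least two vertices have interior points in the open orthant. A generic segment between two such points crosses the relative interior of the normal cone of an edge. Thus some $\bm\nu>\bm0$ is maximized exactly on an edge $E=[\lam^A,\lam^B]$. Since $\bm\nu^\top(\lam^A-\lam^B)=0$, we may number the entry classes so that $\lambda^A_1>\lambda^B_1$ and $\lambda^A_2<\lambda^B_2$.

The $k$ streams will follow disjoint routes of classes, so we may measure each in its own unit. Choose the units so that $\Lambda\subset[0,\frac12]^k$ and $\lambda_1^A-\lambda_1^B=\lambda_2^B-\lambda_2^A=:a$. Normalize $\bm\nu$ so that $\max_\Lambda\bm\nu^\top\lam=\frac12$.

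Give each entry class service rate $2k$. Add the core network with this $a$, $b_1=\lambda_1^B$ and $b_3=\lambda_2^A$. After its entry class, stream 1 visits core Classes 1 and 2, and stream 2 visits core Class 3. Every stream $i$ ends in an exit class with service rate $1/\nu_i$. All exit classes share one new server. Every load is at most $\frac12$.

Let $w$ be the sum over $i$ of $\nu_i$ times the total amount of stream $i$ in the network. Let $X_1$ be the fluid in entry class 1 and core Class 1 together, $X_2$ the fluid in core Class 2, and $X_3$ the fluid in entry class 2 and core Class 3 together. Define the holding costs by (a). They are positive, and (b) holds by construction.

If the adversary stays in $E$, then $\int_0^\infty w\ge w(0)^2$, and any strategy induces a strategy for the core network. Hence $W\ge w^2+W_{\rm core}(\X)$.

For the reverse inequality, take initial states with $\X$ near $\x^\circ$ and with at most $2$ units in each entry class. Put $\sigma(t)=\frac12-\bm\nu^\top\lam(t)\in[0,\frac12]$, and let $\tilde\lam(t)$ be the point of $E$ nearest to $\lam(t)$. When $\lam(t)$ is written as a convex combination of vertices, those outside $E$ have total weight at most $C\sigma(t)$. Thus $|\lam-\tilde\lam|\le C\sigma$.

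Simulate the strategy of Theorem \ref{th:spiral} from $\X(\x)$ under $\tilde\lam$, and call its trajectory $\tilde\X$. In the real network, offer the same rates at the core classes and rate $2$ at every entry class. Run the exit server by a fixed priority rule without idling. Since $\mu_1,\mu_3\le2$, core Classes 1 and 3 lose no capacity while their entry classes are nonempty. So $\X(t)$ is the core trajectory produced by these offered rates under the true arrivals. Lemma \ref{le:offer}(b) gives $|\X(t)-\tilde\X(t)|\le C\int_0^t\sigma$.

After a short initial period all core servers offer full rate. Hence $\X$, $\tilde\X$ and all entry classes vanish from some time $T$ on, where $T$ depends neither on the arrival path nor on the contents of the exit classes. With $\Sigma=\int_0^T\sigma$, we obtain
\[
\int_0^\infty(X_1+\gamma X_2+X_3)\,dt\le W_{\rm core}(\X(\x))+CT\,\Sigma .
\]
Suppose that the exit classes initially hold more than $(C+1)T$ units of work. Then the exit server is busy on $[0,T]$, and after $T$ its backlog equals $w$. Thus $w(t)=(w(0)-t/2-\int_0^t\sigma)^+$. This is at most $(w(0)-t/2)^+$ for all $t$, and it is smaller by at least $\Sigma$ for $T\le t\le w(0)$. Therefore
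\[
\int_0^\infty w\,dt\le w(0)^2-(w(0)-T)\Sigma\le w(0)^2-CT\,\Sigma .
\]
Adding the two bounds proves (c).
\end{proof}

In this network, fix a small compact piece $S^*$, with nonempty relative interior, of the hypersurface $\{\x:\X(\x)\in S,\ \ell(\X(\x))>0\}$ near $\x^*$. The next lemma shows that a policy must switch on $S^*$.

\begin{lemma}\label{le:loss}
If $\pi$ is constant on a ball of radius $d\le1/C$ centered on $S^*$, then $J_\pi(\x)\ge W(\x)+d^2/C$ at some point $\x$ of the ball.
\end{lemma}

\begin{proof}
On the ball, $W=w^2+Q_A(\X)$ where $\tau_S(\X)<0$, and $W=w^2+F_S(\X)$ where $\tau_S(\X)>0$. For arrivals in $E$ we have $w+\frac d{dt}w^2\ge0$. Since $W_{\rm core}$ is nondecreasing, the last two terms of \eqref{eq:core} can only increase its derivative. By \eqref{eq:Q} and \eqref{eq:F},
\[
\bc^\top\x+\tfrac d{dt}W\ge
\begin{cases}
ry&\text{under }\lam^A\text{, where }\tau_S<0,\\
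(\gamma-1)(\mu_1-r)\tau_S&\text{under }\lam^B\text{, where }\tau_S>0 .
\end{cases}
\]
Here $r$ is fixed by the label of the ball. Use the first line if $r\ge\mu_1/2$, and the second otherwise. Start at distance $d/2$ from the center, along the normal to $S^*$ on the corresponding side. For a time $d/C$ the state stays within $d/4$ of its starting point. During this time the right-hand side is at least $d/C$. Lemma \ref{le:value}(b) completes the proof.
\end{proof}

The following theorem is our main result.

\begin{theorem}\label{th:main}
Let $\Lambda\subset\R^k_+$ be a polytope, and fix an assignment of the entry classes to servers. Consider all networks with these arrivals and worst-case load below one. The following are equivalent.
\begin{enumerate}
\item[\bf(a)] $\Lambda$ has a componentwise greatest element.
\item[\bf(b)] Every such network has a minimax optimal hyperplane tree.
\item[\bf(c)] Every such network with $2k+3$ classes and known service rates has a minimax optimal tree with polynomial splits.
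\end{enumerate}
\end{theorem}

\begin{proof}
If $\lam^0$ is a greatest element, Proposition \ref{pr:margin} applies with every $\theta\in(0,1)$. Then $J_{\pi_{\lam^0}}\le V_{\lam^0}\le W$, so (a) implies (b). Clearly (b) implies (c).

Suppose that (a) fails, and take any tree $\pi$ for the network of Lemma \ref{le:embed}. Let $P$ be the product of its nonzero split polynomials. Complete $\X$ to a linear coordinate system on $\R^n$. If $P$ vanished on $S^*$, then Lemma \ref{le:S}(c), applied with the other coordinates fixed in an open set, would give $P\equiv0$. So $P\ne0$ at some point of $S^*$, and $\pi$ is constant on a ball about that point. By Lemma \ref{le:loss}, $\pi$ is not minimax optimal.
\end{proof}

For budget sets we obtain an explicit criterion, and a guarantee for the nominal-arrival tree of \citet{bk}.

\begin{corollary}\label{co:budget}
Let $\Lambda$ be given by \eqref{eq:budget}, and let $k_j$ be the number of classes at server $j$ with $\tilde\lambda_i>0$.
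\begin{enumerate}
\item[\bf(a)] Every network has a minimax optimal tree if and only if no server has both $k_j\ge2$ and $0<\Delta_j<k_j$.
\item[\bf(b)] In every network, $J_{\pi_{\bar\lam}}\le CW$. If the service rates are known, and $\bar\rho_j$ and $\rho_j$ are the nominal and worst-case loads of server $j$, then
\[
J_{\pi_{\bar\lam}}\le\Big(\max_j\frac{1-\bar\rho_j}{1-\rho_j}\Big)W .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
A greatest element exists exactly when $k_j\min(1,\Delta_j)\le\Delta_j$ for all $j$, which gives (a). For (b), apply Proposition \ref{pr:margin} with $\lam^0=\bar\lam$. Its hypothesis holds for $\theta$ close to one because the worst-case load is below one. With known service rates it holds whenever $\theta\ge\max_j(\rho_j-\bar\rho_j)/(1-\bar\rho_j)$.
\end{proof}

\subsection{Example}
\label{sec:example}

Take the core network with $a=\frac12$ and $b_1=b_3=0$, and add a fourth server with two entry classes, 4 and 5. The routes are $4\to1\to2$ and $5\to3$. Let
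\[
\bm\mu=(1,2,1,2,2),\qquad\bc=(1,2,1,1,1),\qquad\Lambda=\{\lambda_4,\lambda_5\ge0:\ \lambda_4+\lambda_5\le\tfrac12\}.
\]
This is the budget set \eqref{eq:budget} with $\bar\lam=\bm0$, $\tilde\lambda_4=\tilde\lambda_5=\frac12$ and $\Delta_4=1$. No load exceeds $\frac12$.

No exit server is needed here. With $\X=(x_1+x_4,\,x_2,\,x_3+x_5)$, we have $W=W_{\rm core}(\X)$ at every state. The inequality ``$\ge$'' follows as in Lemma \ref{le:embed}. For ``$\le$'', simulate any core strategy under the larger arrival rates $(\lambda_4,0,\frac12-\lambda_4)$ and offer its rates. Offer rate $1$ at each entry class, and apply Lemma \ref{le:offer}(a). Thus Corollary \ref{co:trans} and Lemma \ref{le:loss}, with the terms in $w$ omitted, apply to this network.

In this example $\kappa=(1+\mathrm i\sqrt{11})/2$. The surface $S$ is the level set through $\x^\circ=(2,1,2)$ of
\[
G(\X)=\log\frac{\sqrt{(3X_1+X_2-2X_3)^2+11(X_1-X_2)^2}}{4X_3-X_1-X_2}
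-\frac1{\sqrt{11}}\arctan\frac{\sqrt{11}\,(X_1-X_2)}{3X_1+X_2-2X_3}.
\]
Since $\nabla G(\x^\circ)=\frac65(1,0,-1)$, Theorem \ref{th:spiral} gives the policy in Table \ref{ta:policy}. The first condition is a linear threshold, as in the deterministic theory. No finite tree represents the second.

\begin{table}[ht]
\centering
\begin{tabular}{lc}
\toprule
Conditions & Server 1\\
\midrule
$X_1>2X_2$ & works\\
$X_1<2X_2$ and $G(\X)>G(\x^\circ)$ & works\\
$X_1<2X_2$ and $G(\X)<G(\x^\circ)$ & idles\\
\bottomrule
\end{tabular}
\caption{Minimax optimal policy in the five-class network, for $\X$ near the ray through $\x^\circ$.}
\label{ta:policy}
\end{table}

\section{Near-Optimal Decision Trees}
\label{sec:approx}

Since exact trees need not exist, we ask how deep a tree must be to satisfy $J_\pi\le(1+\epsilon)W$. We give a construction and then a lower bound of the same order.

\subsection{Algorithm}

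The construction combines two known devices. We act greedily with respect to an inf-convolution of $W$, as in \citet{clss}. We also shift the state by a small safety stock \citep{meyn}, so that empty classes are never served.

Let $\beta_i$ be the number of services that class $i$ fluid still needs, so that $\bR^\top\bm\beta=\e$. For $\eta\in(0,1)$, define
\[
\bm B\x=\x-\eta(\e^\top\x)\bm\beta,\qquad
W_\eta(\bm u)=\min_{\x'\ge\bm0}\Big\{W(\x')+\frac{|\bm u-\x'|^2}{2\eta}\Big\},\qquad
\p(\x)=\nabla W_\eta(\bm B\x).
\]
By Lemma \ref{le:value}(a) and standard properties of the Moreau envelope \citep{rw}, $\nabla W_\eta$ is $1/\eta$-Lipschitz. It equals $(\bm u-\x')/\eta\in\partial W(\x')$, where $\x'$ is the minimizer. The map $\p$ is homogeneous of degree one.

\begin{algorithm}[ht]
\KwIn{$\eta$ and the map $\p$.}
\KwOut{A hyperplane tree $\pi$ whose splits pass through the origin.}
\textbf{1. Empty state.} If $\e^\top\x\le0$, return the label $\bm0$.\\
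\textbf{2. Splits.} For each $i$, locate $x_i/\e^\top\x$ in $[0,1]$ by $\lceil2\log_2(1/\eta)\rceil$ bisection steps.\\
\textbf{3. Labels.} In each nonempty leaf, choose $\hat\x$ with $\e^\top\hat\x=1$. Label the leaf with a maximizer of $\p(\hat\x)^\top\bR\bv$ over $\bv\in\U$.
\caption{A near-optimal tree for minimax MFQNET control.}
\label{alg:tree}
\end{algorithm}

\begin{theorem}\label{th:upper}
For every network and every $\epsilon\in(0,1)$, Algorithm \ref{alg:tree} with $\eta=\epsilon/C$ returns a tree of depth at most $2n\log_2(1/\epsilon)+C$ with $J_\pi\le(1+\epsilon)W$.
\end{theorem}

\begin{proof}
The depth bound is immediate. Fix a nonzero state $\x$, let $\p=\p(\x)$, and let $\x'$ be the minimizer for $\bm u=\bm B\x$. Since $W$ is nondecreasing, $\bm0\le\x'\le(\bm B\x)^+\le\x$. It follows that
\begin{equation}\label{eq:p}
p_i\ge-\beta_i\,\e^\top\x,\qquad\text{with equality if }x_i=0 .
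\end{equation}
The subgradient inequality gives $p_i\le W(\x'+|\x|\e_i)/|\x|\le C|\x|$. Hence $|\p|\le C|\x|$ and $|\x-\x'|\le C\eta|\x|$. By Lemma \ref{le:value}(c), $h(\p)\ge\bc^\top\x-C\eta|\x|$.

Let $\hat\x$ be the point chosen in the leaf of $\x$, and put $\hat\p=\p((\e^\top\x)\hat\x)$. Since $|\x-(\e^\top\x)\hat\x|\le C\eta^2|\x|$, we have $|\hat\p-\p|\le C\eta|\x|$. The label $\pi(\x)$ maximizes $\hat\p^\top\bR\bv$. If $x_i=0$, then \eqref{eq:p} gives $[\bR^\top\p]_i\le-\e^\top\x$. For small $\eta$ we get $[\bR^\top\hat\p]_i<0$, and so $\pi_i(\x)=0$.

Let $\Phi(\x)=W_\eta(\bm B\x)$. Its gradient $\bm B^\top\p$ is within $C\eta|\x|$ of $\hat\p$. Since $h$ is Lipschitz and $\bc>\bm0$, every $\lam\in\Lambda$ satisfies
\begin{equation}\label{eq:drift}
\nabla\Phi(\x)^\top(\lam-\bR\pi(\x))\le-h(\hat\p)+C\eta|\x|\le-(1-C\eta)\,\bc^\top\x .
\end{equation}
The outer inequality also holds at $\x=\bm0$. Taking $\x'=\x$ in the definition of $W_\eta$ gives $0\le\Phi(\x)\le W(\x)+C\eta|\x|^2\le(1+C\eta)W(\x)$.

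Now hold the control $\pi(\x(t)^+)$ from each review time $t$ until $t+\delta$. A coordinate that is nonpositive at a review time is not served in that period, so the state stays above $-C\delta\e$. Since $\nabla\Phi$ is $C/\eta$-Lipschitz, \eqref{eq:drift} gives $\frac d{dt}\Phi\le-(1-C\eta)\bc^\top\x+C\delta/\eta$. By Lemma \ref{le:limit}, $J_\pi\le\frac{1+C\eta}{1-C\eta}W$.
\end{proof}

\begin{remark}
Since $\nabla\Phi$ is continuous, \eqref{eq:drift} also bounds the cost of every Filippov solution of the closed loop. So the guarantee does not depend on favorable tie-breaking, and $W$ can be approached by policies that observe only the state. The theorem concerns representation. We do not claim that the labels can be computed efficiently.
\end{remark}

\subsection{A Matching Lower Bound on Depth}

\begin{theorem}\label{th:lower}
In the networks of Lemma \ref{le:embed} and Section \ref{sec:example}, every hyperplane tree with $J_\pi\le(1+\epsilon)W$ has at least $\epsilon^{-1/6}/C$ leaves. Its depth is therefore at least $\frac16\log_2(1/\epsilon)-C$.
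\end{theorem}

\begin{proof}
Use linear coordinates $(\zeta,\bm u)\in\mathbb C\times\R^{n-2}$, where $\zeta=\zeta(\X)$ and $u_1=L(\X)/L(\x^\circ)$. By Lemma \ref{le:S}, $S^*$ contains the points $(u_1\zeta(\x^\circ)\exp(\kappa s),\bm u)$ for $(s,\bm u)$ in a product $I\times D$ of an interval and a ball.

Write a hyperplane as $\varphi=0$, where $\varphi=\operatorname{Re}(\omega\zeta)+\bm m^\top\bm u+m_0$ and $|\omega|^2+|\bm m|^2=1$. We claim that for small $d$, the set of $(s,\bm u)$ with $|\varphi|\le d$ has measure at most $Cd^{1/3}$.

If $|\omega|\le d^{1/3}$, then $|\bm m|\ge\frac12$, and $\bm u$ is confined to a slab of width $Cd^{1/3}$. Otherwise fix $\bm u$, and regard $\varphi/|\omega|$ as a function of $s$. Its first three derivatives are bounded by $C$. Since $\kappa$ is not real, at each $s$ its first or second derivative has modulus at least $1/C$. So $I$ splits into at most $C$ intervals, on each of which one fixed derivative of these two has modulus at least $1/C$. On such an interval, the set where $|\varphi|/|\omega|\le d^{2/3}$ has length at most $Cd^{1/3}$. This proves the claim.

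A tree with $N$ leaves has fewer than $N$ splits. For $d=N^{-3}/C$, some point of $S^*$ therefore has $|\varphi|>d$ for all of them. The tree is constant on a ball of radius $d/C$ about that point. Since $W$ is bounded near $S^*$, Lemma \ref{le:loss} gives $\epsilon\ge N^{-6}/C$.
\end{proof}

\section{Conclusions}
\label{sec:conc}

Hyperplane trees are minimax optimal for all fluid networks exactly when a single arrival vector dominates the uncertainty set. As soon as the adversary must trade one stream against another, the optimal switching surface can be a cone over a logarithmic spiral and the optimal cost can be transcendental. Trees remain a sound policy class: the nominal tree loses at most a factor determined by the loads, and depth $\Theta(\log(1/\epsilon))$ is what accuracy $\epsilon$ requires in the worst case. We have not determined the sharp exponent for the number of leaves, or which individual network topologies admit exact trees.

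\end{document}
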